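# Age of Information of Finite-Memory Schedulers: When Empty Queues Can Replace the Round-Robin Pointer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical sources with Bernoulli arrivals of rate $\lambda$ and single-packet queues with replacement, sharing a channel with fixed success probability $p$. The scheduler sees only which queues are empty and has $M\le N$ internal states. We ask whether it can match the age of information (AoI) of a cyclic schedule without storing a pointer. For $N\to\infty$ with $N\lambda/\ln N\to\infty$, the answer is governed by $\sigma=\prod_{j\ge1}(1-p(1-\lambda)^j)$. The optimal average AoI of the worst source is asymptotically $N/p$ if $N\sigma/M\to\infty$, and $N/(2p)$, the unrestricted optimum, if $N\sigma/M\to0$. For stateless schedulers ($M=1$) we find the entire transition curve. The transition occurs at $\lambda\sim\mathrm{Li}_2(p)/\ln N$, which is $\pi^2/(6\ln N)$ on an error-free channel. For saturated sources we obtain the exact optimum whenever $M$ divides $N$.

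## I. Introduction

The age of information of a source is the time since the generation of the newest update that the receiver holds from it [1]. Replacing a waiting packet by a newer one limits the contribution of queueing to the age [2]. When many sources share a medium, the age then depends mainly on how regularly each source is served.

Kosta, Pappas, Ephremides and Angelakis [3] compare two schedulers in this setting. Round-robin remembers whose turn it is and ignores the queues. Their work-conserving scheduler remembers nothing and draws uniformly among the nonempty queues. They report that the two perform alike when every queue is always full. For the uniform rule as described, however, the saturated age on an error-free channel is $N+1$, against $(N+3)/2$ for round-robin. This suggests a question: *can some other rule that looks only at the set of nonempty queues recover the missing factor of two?*

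The known schedulers that recover it keep track of the past. Serving the oldest source is optimal in symmetric saturated networks [4]. With random arrivals, round-robin with one-packet buffers is asymptotically optimal [5], and index and max-weight policies use the ages of all sources [6], [7]. In contrast, the stationary randomized policies of [4], [7] need no memory. They ignore the backlog, and in the regime studied here their age is asymptotically twice the lower bound of [7].

Memory restrictions have been considered in neighboring problems. In [8] the age under a Markovian visiting order is expressed through return times. Randomized finite-memory schedules for periodic maintenance are studied in [9], and the tradeoff between dispatcher memory and delay in [10]. The idea that a memoryless agent can navigate by fading marks in its environment appears in work on ant robots [11]. In our problem the marks are the queues that the scheduler has just emptied, and new arrivals erase them.

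### A. Contribution

We optimize over all randomized schedulers that observe the set of empty queues and have $M\le N$ states. For large symmetric networks with $N\lambda/\ln N\to\infty$, we show the following.

- The factor of two is recovered when $M/\sigma\gg N$, and none of it is recovered when $M/\sigma\ll N$. In this sense the backlog is worth $\log_2(1/\sigma)$ bits of memory.
- For $M=1$, a simple *sweep* rule is asymptotically optimal for the worst-source age below and throughout the transition, and we give its age in closed form. Above the transition, the uniform rule of [3] is asymptotically optimal.

For saturated sources we also prove a lower bound that is linear in $M$ and is attained when $M$ divides $N$. We are not aware of earlier work that determines the optimal age in this class of schedulers.

## II. System Model

Time is slotted, and *time $t$* means the beginning of slot $t$. Each of $N$ nodes holds at most one packet. Let $E_t$ be the set of empty nodes and $m_t\in\{1,\dots,M\}$ the state of the scheduler. Slot $t$ proceeds as follows.

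1. The scheduler selects a nonempty node or idles, according to a distribution that depends only on $(m_t,E_t)$.
2. An independent Bernoulli($p$) variable $C_t$ is drawn. If $C_t=1$, the selected node, if any, *delivers* its packet and becomes empty.
3. The state $m_{t+1}$ is drawn from a distribution that depends on $(m_t,E_t)$, the selection, and whether a delivery occurred.
4. Each node independently receives, with probability $\lambda\in(0,1]$, a packet stamped $t$, which replaces any packet that it holds.

A packet whose transmission failed may therefore be replaced, as in the single-packet queues of [7]. The rules may depend on $N,\lambda,p$, but not on $t$, so a slot counter counts as memory. A scheduler with $M=1$ is *stateless*.

The finite Markov chain $(m_t,E_t)$ is taken in steady state on a recurrent class, whose choice is part of the scheduler. The age of node $i$ at time $t$ is $t$ minus the newest stamp that it delivered before slot $t$. Its mean is $\Delta_i$, and the objective is
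$$\Delta^*=\inf\,\max_i\Delta_i ,$$
where the infimum is over schedulers with $M$ states. With these conventions round-robin has age $(N+3)/2$ at $\lambda=p=1$, as in [3].

Three policies will attain our bounds.

- *Uniform* ($M=1$) [3]: Select a uniformly random nonempty node.
- *Group-cyclic* (for $\lambda=1$ and $M$ dividing $N$): Split the nodes into $M$ equal groups. Select a uniformly random node of the current group, and move to the next group after each delivery.
- *Sweep*: Place the nodes on a circle and split it into $M$ arcs, called blocks, of at most $B=\lceil N/M\rceil$ nodes. The memory holds the block of the node that delivered last.
  - If $E_t=\emptyset$, select the node $U$ places before the first node of that block, with $U$ uniform on $\{0,\dots,B-1\}$.
  - If $E_t\ne\emptyset$ and the shortest arc containing $E_t$ has at most $N/3$ nodes, select the node that follows this arc.
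  - Otherwise, idle.

For $M=1$ the sweep follows its own trail of empty queues, and restarts at a uniformly random node when the trail disappears.

## III. Age of Information Analysis

Put $x=1-\lambda$, $u_0=1$, and
$$u_t=\prod_{j=1}^{t}(1-px^j),\qquad \sigma=\lim_{t\to\infty}u_t,\qquad \Phi(r)=\frac1{1-e^{-r}}-\frac1r .$$
The function $\Phi$ increases from $1/2$ to $1$ on $(0,\infty)$. Throughout, $\sim$ means that the ratio tends to one, and $\kappa$ denotes constants that depend only on $p$.

**Theorem 1.** *Fix $p\in(0,1]$. Let $N\to\infty$, with $\lambda$ and $M$ depending on $N$ so that $N\lambda/\ln N\to\infty$ and $1\le M\le N$. The uniform scheduler has $\Delta_i\sim N/p$. Moreover:*

1. *If $N\sigma/M\to\infty$, then $\Delta^*\sim N/p$.*
2. *If $N\sigma/M\to0$, then $\Delta^*\sim N/(2p)$.*
3. *If $M=1$ and $N\sigma\to r\in(0,\infty)$, then $\Delta^*\sim\Phi(r)N/p$.*

*The sweep attains the values in parts 2 and 3. Parts 1 and 2 also hold when $\max_i\Delta_i$ is replaced by $N^{-1}\sum_i\Delta_i$.*

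**Theorem 2.** *For $\lambda=1$, $p\in(0,1]$ and all $1\le M\le N$,*
$$\Delta^*\ge1+\frac{2N-M+1}{2p}.$$
*If $M$ divides $N$, the group-cyclic scheduler attains this bound.*

At $p=1$, Theorem 2 interpolates between the ages $N+1$ and $(N+3)/2$ of the two schedulers in [3]. This section develops the tools, and Sections IV and V complete the proofs.

### A. Time to the Next Delivery

Let $H_i\ge1$ be the number of slots from time $0$ up to and including the first slot in which node $i$ delivers. In a finite recurrent class, either $\mathbb EH_i<\infty$, or node $i$ never delivers and $\Delta_i=\infty$.

**Lemma 1.** *If $\mathbb EH_i<\infty$, then*
$$\mathbb EH_i+1\le\Delta_i\le\mathbb EH_i+2\sqrt{\mathbb EH_i/\lambda},$$
*with equality on the left when $\lambda=1$.*

*Proof.* We use the usual area decomposition [3], [7]. Let $\nu$ be the delivery rate of node $i$. For a typical delivery, let $T\ge1$ be its slot minus its stamp, and let $Z$ be the time to the next delivery. Then
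$$\nu\mathbb EZ=1,\qquad \mathbb EH_i=\tfrac\nu2\mathbb E[Z(Z+1)],\qquad \Delta_i=\mathbb EH_i+\nu\mathbb E[TZ].$$
This gives the lower bound, and $T=1$ when $\lambda=1$.

A packet is delivered at most once, and its $T$ is at most the interarrival time $Y$ that follows it. Hence $\nu\mathbb ET^2\le\lambda\mathbb EY^2\le2/\lambda$. Also $\nu\mathbb EZ^2\le2\mathbb EH_i$. The Cauchy–Schwarz inequality gives the upper bound. ∎

Since $1/\lambda=o(N)$, it suffices to prove Theorem 1 for $\mathbb EH_i$.

The $k$th distinct node cannot deliver before the $k$th slot with $C_t=1$. This gives the familiar bound (cf. [4], [7])
$$\frac1N\sum_i\mathbb EH_i\ge\frac{N+1}{2p},\tag{1}$$
which holds whatever the scheduler knows or remembers.

### B. Tokens and Resets

Each slot with $C_s=1$ gives birth to a *token*, which we identify with $s$. If a node delivers in that slot, the token is *real*, and it dies at the next arrival to that node. Otherwise it dies at the end of each slot, starting with slot $s$, independently with probability $\lambda$.

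Living real tokens correspond one-to-one to empty nodes. Given the past, all living tokens die independently with probability $\lambda$ per slot. The births and lifetimes are therefore i.i.d., with a law that does not depend on the scheduler. In particular, the number $K_t$ of tokens alive at time $t$ is the queue length of a Geo/Geo/$\infty$ queue, and
$$\mathbb P(K_t=0\mid K_0=k)=(1-x^t)^ku_t,\qquad\mathbb P(K_t=0)=\sigma.\tag{2}$$

A time with $K_t=0$ is a *reset*. At a reset $E_t=\emptyset$, so future selections depend on the past only through $m_t$, and future tokens are independent of the past. The slots between consecutive resets form a *cycle*. Write $\mathbb P_0$ and $\mathbb E_0$ for conditioning on $K_0=0$, and let
$$R=\min\{t\ge0:K_t=0\},\qquad L=\min\{t\ge1:K_t=0\},\qquad S_t=\sum_{s=0}^{t-1}C_s.$$
We use the cycle formula $\mathbb EX_0=\sigma\mathbb E_0\sum_{t=0}^{L-1}X_t$ for nonnegative processes $X_t$ that are jointly stationary with the system.

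A token born at a reset is a *root*. A token $s$ is *abortive* if there is a time $t>s$, called a *witness*, at which all tokens born in slots $s,\dots,t-1$ are dead while an older token is alive. Roots are never abortive. Let $\eta$ be the probability that a given token is abortive.

**Lemma 2.** *The token process has the following properties.*

*(a) $\mathbb E_0L=1/\sigma$, $\mathbb E_0L^2\le\kappa/\sigma^2$, and $\sigma\mathbb E_0\min(L,n)=\mathbb P(R<n)$ for integers $n\ge1$.*

*(b) As $\lambda\to0$, $p\sigma R$ converges in law to an exponential variable of mean one.*

*(c) $\eta\le\kappa\lambda$.*

*(d) As $\lambda\to0$, $\ln(1/\sigma)=\mathrm{Li}_2(p)/\lambda+O(\ln(1/\lambda))$, where $\mathrm{Li}_2(p)=\sum_{k\ge1}p^k/k^2$.*

*Proof.* See Appendix A. ∎

Part (b) is a discrete relative of the exponential limit for infinite-server busy periods [12]. Since $\sigma$ is positive and increasing in $\lambda$, the condition $\sigma\to0$ forces $\lambda\to0$. This applies in parts 2 and 3 of Theorem 1.

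The resets can serve as a clock. Let $Q_i$ be the number of resets at times $0,\dots,H_i-1$.

**Lemma 3.** *Under every scheduler with $\mathbb EH_i<\infty$,*
$$-\frac{2+\ln(1+1/\lambda+\mathbb EH_i)}{\lambda}\;\le\;\mathbb EH_i-\frac{\mathbb EQ_i}{\sigma}\;\le\;\frac{\kappa\lambda}{\sigma}.$$

*Proof.* See Appendix B. ∎

In the setting of Theorem 1, let $W=\lceil5\ln N/\lambda\rceil=o(N)$. Call a time *regular* if every token alive then was born in the preceding $W$ slots. For large $N$,
$$\mathbb P(\text{time }t\text{ is not regular})\le x^W/\lambda\le N^{-4}.\tag{3}$$

### C. An Inequality for Finite Memory

The next lemma limits the total regularity that $M$ states can provide to $N$ nodes. Its dimension count is the one behind Foster's theorem on effective resistances [13].

**Lemma 4.** *Let $m,m'$ have the same law on a set of at most $M$ points, and let $\xi_1,\dots,\xi_N$ be $\{0,1\}$-valued variables on the same probability space. Suppose that finite nonnegative functions $h_i$ satisfy*
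$$h_i(m)=1+\mathbb E[(1-\xi_i)h_i(m')\mid m].\tag{4}$$
*Put $a_i=\mathbb Eh_i(m)$ and $\nu_i=\mathbb E\xi_i$. There is one random variable $q\ge0$, with $\mathbb Eq\le M-1$, such that for every $i$*
$$\nu_ia_i\ge1-\tfrac12\mathbb E[\xi_iq],\tag{5}$$
$$1/a_i\le\nu_i+\big(\mathbb E[\xi_i\sqrt q]\big)^2.\tag{6}$$

*Proof.* The variables $f(m')-f(m)$, for real functions $f$, form a space of dimension at most $M-1$. Choose an orthonormal basis $(e_k)$ for the norm $\|d\|^2=\mathbb Ed^2$, and set $q=\sum_ke_k^2$. Then $\mathbb Eq\le M-1$, and every $d$ in this space satisfies $d^2\le q\|d\|^2$ almost surely.

Drop the index $i$, and write $h=h(m)$, $h'=h(m')$ and $d=h'-h$. Take expectations in (4), first directly and then after multiplying by $h$. Since $h$ and $h'$ have the same law,
$$\mathbb E[\xi h']=1,\qquad a=\tfrac12\|d\|^2+\mathbb E[\xi hh'].\tag{7}$$

Let $G=\mathbb E[\xi h'^2]$ and $\theta=\mathbb E[\xi q]$. By Cauchy–Schwarz, $G\ge1/\nu$ and
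$$\mathbb E[\xi h'd]\le\sqrt{G\theta}\,\|d\|\le\tfrac12G\theta+\tfrac12\|d\|^2.$$
Substituting $hh'=h'^2-h'd$ in (7) gives $a\ge(1-\theta/2)G$. This proves (5), which is trivial if $\theta>2$.

For (6), let $w=\mathbb E[\xi\sqrt q]$ and $c>0$. We have
$$hh'-2ch'+c^2=(h'-c)^2-(h'-c)d-cd\ge-\tfrac14d^2-cd .$$
Multiplying by $\xi$ and using (7),
$$a-2c+c^2\nu\ge\tfrac14\|d\|^2-cw\|d\|\ge-c^2w^2 .$$
Take $c=1/(\nu+w^2)$. ∎

We apply the lemma under $\mathbb P_0$, with $m=m_0$ and $m'=m_L$, which have the same law by stationarity. We let $\xi_i$ indicate that node $i$ delivers in slots $0,\dots,L-1$, and set $h_i(m)=\mathbb E_0[Q_i\mid m_0=m]$. These functions are finite on the support of $m$ when $\mathbb EH_i<\infty$. Equation (4) follows from the Markov property at time $L$.

## IV. Limits of Scheduled Access

### A. Saturated Sources

We prove Theorem 2. When $\lambda=1$, every time is a reset, so $L=1$ and $a_i=\mathbb EH_i$. We may assume that all $a_i$ are finite. Since $\sum_i\xi_i\le1$ and $\sum_i\nu_i\le p$, summing (5) gives
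$$p\max_i\mathbb EH_i\ge N-\frac{M-1}2.$$

Under the group-cyclic scheduler, the current group is uniform in steady state. The mean number of deliveries up to and including the first one by node $i$ is
$$\frac{M+1}2+M\Big(\frac NM-1\Big)=N-\frac{M-1}2.$$
Each delivery takes $1/p$ slots on average, independently of the nodes drawn. Lemma 1 completes the proof. ∎

### B. The Uniform Scheduler

From here on, the assumptions of Theorem 1 are in force. Under the uniform scheduler, a nonempty node delivers with probability at least $p/N$ in each slot. Hence $\mathbb EH_i\le1/\lambda+N/p$.

At a regular time at most $W$ nodes are empty, so this probability is at most $p/(N-W)$. By (3),
$$\mathbb P(H_i>k)\ge\Big(1-\frac p{N-W}\Big)^k-kN^{-4}.$$
Summing over $k\le N^{3/2}$ shows that $\mathbb EH_i\sim N/p$.

### C. Frequent Resets

We prove the lower bound in part 1 of Theorem 1 for the average over nodes, which implies it for the maximum. We may assume that $N^{-1}\sum_i\mathbb EH_i\le2N/p$.

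We have $\sum_i\xi_i\le S_L\le L$, and $\mathbb E_0S_L=p/\sigma$ by Wald's identity. By (6), Cauchy–Schwarz and Lemma 2(a),
$$\sum_ia_i^{-1/2}\le\sum_i\sqrt{\nu_i}+\mathbb E_0[L\sqrt q]\le\sqrt{\frac{Np}\sigma}+\frac{\kappa\sqrt M}\sigma .$$
As $N\sigma/M\to\infty$, the first term dominates. Jensen's inequality gives
$$\bar a:=\frac1N\sum_ia_i\ge(1-o(1))\frac{N\sigma}p\longrightarrow\infty.\tag{8}$$

It remains to pass from a reset to a typical time. If $\xi_i=0$, then from any time in the cycle, node $i$ must wait at least for its first delivery from time $L$ onward. In the notation of the proof of Lemma 4, the cycle formula therefore yields
$$\mathbb EQ_i\ge\sigma\mathbb E_0[L(1-\xi_i)h_i'].$$
By (4), $\mathbb E_0[h_i(1-\xi_i)h_i']=\mathbb E_0h_i^2-a_i$, so
$$\mathbb E_0\big(h_i-(1-\xi_i)h_i'\big)^2=2a_i-\mathbb E_0[\xi_ih_i'^2]\le2a_i .$$
Moreover, $L$ is independent of $m_0$ under $\mathbb P_0$, so $\sigma\mathbb E_0[Lh_i]=a_i$. Cauchy–Schwarz and Lemma 2(a) now give $\mathbb EQ_i\ge a_i-\kappa\sqrt{a_i}$.

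Average over $i$, using Lemma 3 and the concavity of the square root and the logarithm. By (8),
$$\frac1N\sum_i\mathbb EH_i\ge\frac{\bar a-\kappa\sqrt{\bar a}}\sigma-O\Big(\frac{\ln N}\lambda\Big)\ge(1-o(1))\frac Np .$$
The error terms do not depend on the scheduler. Together with Section IV-B, this proves part 1. ∎

### D. Stateless Schedulers in the Transition

Let $M=1$ and $N\sigma\to r\in(0,\infty)$. The selections in different cycles are now i.i.d., and we can use a renewal argument of the kind familiar from search with stochastic resetting [14]. Assume that all $\mathbb EH_i$ are finite.

Let $b_i$ be the probability that node $i$ does not deliver in slots $0,\dots,R-1$. Each subsequent cycle contains a delivery by node $i$ with probability $\nu_i$, so $\mathbb EQ_i=b_i/\nu_i$. Let $V_t$ be the number of distinct nodes that deliver in slots $0,\dots,t-1$. Then $\sum_ib_i=N-\mathbb EV_R$ and $\sum_i\nu_i=\mathbb E_0V_L$. Hence
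$$\max_i\mathbb EQ_i\ge\frac{N-\mathbb EV_R}{\mathbb E_0V_L}.\tag{9}$$
Equality holds if the scheduler is invariant under rotations of the nodes.

Put $n=\lceil N/p\rceil$, so that $\mathbb E|S_n-N|=O(\sqrt N)$ and $p\sigma n\to r$. Wald's identity and Lemma 2(a),(b) give
$$\mathbb ES_{\min(R,n)}\sim\frac{1-e^{-r}}\sigma,\qquad\mathbb E_0S_{\min(L,n)}\sim\frac{p(1-e^{-r})}\sigma .\tag{10}$$
Both quantities are of order $N$. For every $t$,
$$V_t\le\min(N,S_t)\le S_{\min(t,n)}+(N-S_n)^+ .$$
Substituting in (9),
$$\max_i\frac{\mathbb EQ_i}\sigma\ge\frac{N-N(1-e^{-r})/r}{p(1-e^{-r})}-o(N)=\Phi(r)\frac Np-o(N).\tag{11}$$
If $\max_i\mathbb EH_i\le2N/p$, Lemma 3 transfers this bound to $\max_i\mathbb EH_i$. Otherwise that bound holds trivially. This proves the lower bound in part 3.

## V. The Sweep Scheduler

### A. The Trail of Empty Queues

Take $N$ large enough that $N>6$ and $W<N/3$. Starting from a past time at which no node was empty, give each real token $s$ an integer position $y(s)$, congruent to its node modulo $N$:

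- If $E_s\ne\emptyset$, then $y(s)$ is one more than the position of the youngest living real token.
- If $E_s=\emptyset$, choose $y(s)\in[y-2B+2,\,y]$, where $y$ is the position of the preceding real token. The restart rule makes this possible.

To see that the first rule agrees with the sweep, we check by induction that living real tokens $s<s'$ satisfy
$$0<y(s')-y(s)\le\min(s'-s,\,N/3).\tag{12}$$
Under (12), the shortest arc containing the empty nodes runs from the oldest token to the youngest. The sweep extends this arc by one node, and does so only if it has at most $N/3$ nodes. Thus births preserve (12), and so do deaths.

Two consequences follow. First, the position of a real token exceeds that of the preceding real token by at most one. Indeed, a real token alive at time $s$ either is the preceding one or was alive at its birth, and so does not lie ahead of it. Second, the sweep never idles at a regular time. By (3), it idles in at most a fraction $N^{-4}$ of the slots.

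Call an interval of slots *clean* if, throughout it, the sweep does not idle and all living tokens are real.

**Lemma 5.** *Suppose that $S$ tokens are born in a clean interval. Let $A$ of them be abortive, and let $\rho$ be the number of roots among them other than the first token. Then at least $\min(N,\,S-A-2B\rho)$ distinct nodes deliver in the interval.*

*Proof.* The *parent* of a non-root token is the youngest token alive at its birth. In a clean interval, a non-root token lies one position ahead of its parent. Let $s<s'$ be consecutive non-abortive tokens of the interval.

Suppose that $s'$ has a parent $s''$. Every token strictly between $s''$ and $s'$ is abortive, with witness $s'$. A witness for $s''$ would come after time $s'$ and would also be a witness for $s'$, so $s''$ is not abortive. Hence $s''=s$ and $y(s')=y(s)+1$.

Suppose instead that $s'$ is a root. Every token between $s$ and $s'$ is abortive and so has a parent. That parent was born no earlier than $s$, since otherwise $s$ would have a witness. By induction, all these tokens have positions at least $y(s)$. Hence $y(s')\ge y(s)-2B+2$.

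The last non-abortive token therefore lies at least $S-A-1-2B\rho$ positions ahead of the first. Positions increase by at most one per delivery, so every position in between is used. ∎

### B. Rare Resets

We prove part 2 of Theorem 1. Here $\lambda\to0$ and $B\sigma\le2N\sigma/M\to0$. Fix $\delta>0$, and put $n_1=\lceil(1+\delta)N/p\rceil$ and $n_2=2W+n_1$. We claim that
$$\mathbb P(H_i>n_2\mid\text{the past at time }0)\le\varepsilon_N\to0,\tag{13}$$
uniformly in the node and the past.

Condition on the past. For the purpose of classifying times, tokens and intervals, replace the tokens born before time $0$ by an independent stationary copy. This makes the token process stationary and does not affect the scheduler. By (3) and $Nx^W\le N^{-4}$, with probability $1-O(N^{-3})$ both of the following hold:

- Every node of $E_0$ receives a packet before time $W$.
- All times in $[0,n_2]$ are regular.

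On this event, (12) excludes idling in slots $W,\dots,n_2$. Every token alive at a time in $[2W,n_2]$ was born in one of those slots, so it is real. The interval $[2W,n_2)$ is therefore clean.

In this interval $S\ge(1+\delta/2)N$ with probability $1-o(1)$. Roots are born at rate $p\sigma$, so Lemma 2(c) gives
$$\mathbb E[A+2B\rho]\le pn_1(\eta+2B\sigma)=o(N).$$
Markov's inequality and Lemma 5 prove (13). Iterating (13) gives $\mathbb P(H_i>kn_2)\le\varepsilon_N^k$.

By stationarity, $\mathbb P(H_i=k)$ is nonincreasing in $k$. Consequently $\mathbb E[H_i\mid H_i\le n_2]\le(n_2+1)/2$, and
$$\mathbb EH_i\le\frac{n_2+1}2+n_2\sum_{k\ge1}(k+1)\varepsilon_N^k=(1+\delta+o(1))\frac N{2p}.$$
Since $\delta$ is arbitrary, this matches (1) and proves part 2 for both objectives. ∎

### C. The Transition

Let $M=1$, $N\sigma\to r\in(0,\infty)$ and $n=\lceil N/p\rceil$. The state $E=\emptyset$ is reachable from every state, so the steady state is unique. It is invariant under rotations, and (9) is an equality.

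The interval $[0,n)$ is clean if all times in $[-W,n]$ are regular. This fails with probability $O(N^{-3})$ under $\mathbb P$, and with probability $O(N^{-3}/\sigma)=O(N^{-2})$ under $\mathbb P_0$.

Take $\tau=R$ under $\mathbb P$, or $\tau=L$ under $\mathbb P_0$. The interval $[0,\min(\tau,n))$ contains no root except possibly its first token. When it is clean, Lemma 5 gives
$$V_\tau\ge S_{\min(\tau,n)}-A-(S_n-N)^+,$$
where $A$ counts its abortive tokens. We have $\mathbb EA\le p\eta n$, and $\mathbb E_0A\le p\eta/\sigma$ by the cycle formula. Both bounds are $O(\lambda N)=o(N)$.

Thus $\mathbb EV_R$ and $\mathbb E_0V_L$ are asymptotic to the two quantities in (10). The calculation in (11) gives $\mathbb EQ_i/\sigma\sim\Phi(r)N/p$ for every $i$. Finally, Lemma 3 gives $\mathbb EH_i\le\mathbb EQ_i/\sigma+O(\lambda N)$. This completes the proof of Theorem 1. ∎

### D. Location of the Threshold

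**Corollary 1.** *Fix $p\in(0,1]$, $\alpha\in[0,1)$ and $c>0$. Let $M=N^{\alpha+o(1)}$ and $\lambda=c/\ln N$. Then, as $N\to\infty$,*
$$\Delta^*\sim\begin{cases}N/(2p),&c<\mathrm{Li}_2(p)/(1-\alpha),\\[2pt]N/p,&c>\mathrm{Li}_2(p)/(1-\alpha).\end{cases}$$

*Proof.* By Lemma 2(d), $N\sigma/M=N^{1-\alpha-\mathrm{Li}_2(p)/c+o(1)}$. Apply Theorem 1. ∎

For a stateless scheduler on an error-free channel, the critical value is $c=\pi^2/6$. The threshold moves slowly with the network size: evaluating the product at $p=1$ gives $N\sigma=1$ at $\lambda\approx0.23$ for $N=100$, and at $\lambda\approx0.14$ for $N=10^4$.

Theorem 1 also shows that the best stateless age does not always improve with the arrival rate. In a large network, lowering $\lambda$ from $1$ to $N^{-1/2}$ asymptotically halves it. The packets are slightly older when sent, but the queues stay empty long enough to show whose turn it is.

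## VI. Summary

We have studied schedulers that see only which single-packet queues are empty and have $M\le N$ states. For identical sources, fixed $p$ and $N\lambda/\ln N\to\infty$, the optimal age passes from $N/(2p)$ to $N/p$ as $N\sigma/M$ goes from zero to infinity. For stateless schedulers the worst-source age follows the curve $\Phi(N\sigma)N/p$. For saturated sources, the optimum is exactly linear in $M$ along the divisors of $N$.

Our results do not determine the transition curve for $M\ge2$ with unsaturated sources, or for the age averaged over nodes. They also do not cover arrival rates $\lambda=O(\ln N/N)$.

## Appendix A: Proof of Lemma 2

We first show that, uniformly in $\lambda$,
$$0\le u_t-\sigma\le(16/p)\,e^{-\sqrt{pt}/2}.\tag{14}$$
Note that $u_t-\sigma\le u_tx^{t+1}/\lambda$ and $e^{-pt/4}\le e^{1/4}e^{-\sqrt{pt}/2}$.

If $\lambda\ge1/2$, then $u_t-\sigma\le2^{-t}\le e^{-pt/4}$. If $\lambda<1/2$, then $x^j\ge1/4$ for $j\le1/\lambda$, so $u_t\le e^{-pt/4}$ for $t\le1/\lambda$. For $t>1/\lambda$ we obtain
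$$u_t-\sigma\le\lambda^{-1}e^{-p/(8\lambda)-\lambda t}.$$
Now use $\lambda^{-1}e^{-p/(16\lambda)}\le16/p$ and $p/(16\lambda)+\lambda t\ge\sqrt{pt}/2$. This proves (14).

Let $\Psi(z)=\sum_{t\ge0}(u_t-\sigma)z^t$. Decomposing at the first reset gives $\sigma=\sum_{k\le t}\mathbb P(R=k)u_{t-k}$. Hence, for $0<z<1$,
$$\mathbb Ez^R=\frac1{1+(1-z)\Psi(z)/\sigma}.\tag{15}$$

*(a)* The resets form a stationary renewal process of rate $\sigma$. Thus $\mathbb E_0L=1/\sigma$ and $\mathbb P(R=k)=\sigma\mathbb P_0(L>k)$. Summing over $k<n$ gives the last identity. Also $\sigma\mathbb E_0[L(L-1)]/2=\mathbb ER=\Psi(1)/\sigma$ by (15), and $\Psi(1)\le\kappa$ by (14).

*(b)* Take $z=e^{-\theta p\sigma}$ with $\theta>0$. As $\lambda\to0$, we have $\sigma\to0$ and $u_t\to(1-p)^t$. By (14) and dominated convergence, $\Psi(z)\to1/p$. Hence (15) tends to $1/(1+\theta)$.

*(c)* Given a birth in slot $0$, independence of the tokens shows that time $t\ge1$ is a witness with probability
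$$(1-x^t)\,u_{t-1}\Big(1-\frac\sigma{u_t}\Big)\le\lambda t\,(u_{t-1}-\sigma).$$
Sum over $t$ and use (14).

*(d)* Put $\beta=-\ln x$ and $f(v)=-\ln(1-pe^{-v})$. Then $\ln(1/\sigma)=\sum_{j\ge1}f(j\beta)$. The function $f$ is decreasing, with $\int_0^\infty f=\mathrm{Li}_2(p)$. The sum therefore differs from $\mathrm{Li}_2(p)/\beta$ by at most $\beta^{-1}\int_0^\beta f=O(\ln(1/\beta))$. Finally, $1/\beta=1/\lambda+O(1)$. ∎

## Appendix B: Proof of Lemma 3

Define
$$\psi(k)=\sum_{t\ge0}\big((1-x^t)^ku_t-\sigma\big),$$
with $0^0=1$. The $t$th term has absolute value at most $u_t-\sigma+\sigma kx^t$, so $|\psi(k)|\le\kappa+k/\lambda$. By (2), $\mathbb E\psi(K_0)=0$, and
$$\psi(K_t)+\sum_{s=0}^{t-1}\big(\mathbf 1\{K_s=0\}-\sigma\big)$$
is a martingale for the history of the whole system. Since $K_t\le K_0+t$, $\mathbb EK_0\le1/\lambda$ and $\mathbb EH_i<\infty$, the martingale stopped at $H_i$ is dominated by an integrable variable. Optional stopping gives
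$$\sigma\mathbb EH_i-\mathbb EQ_i=\mathbb E\psi(K_{H_i}).\tag{16}$$

For the lower bound, $u_t\ge\sigma$ implies
$$\psi(k)\ge-\sigma\sum_{t\ge0}\min(1,kx^t)\ge-\frac{\sigma\,(2+\ln(1+k))}\lambda,$$
where the sum is split at $t=\lceil\ln(1+k)/\lambda\rceil$. Apply Jensen's inequality in (16), with $\mathbb EK_{H_i}\le1/\lambda+\mathbb EH_i$.

For the upper bound, $\psi$ is decreasing, and (14) gives
$$\psi(0)\le\kappa,\qquad\psi(1)\le\sum_{t\ge0}(1-x^t)(u_t-\sigma)\le\kappa\lambda .$$
A token is born in slot $H_i-1$, and it is alive at time $H_i$ with probability $1-\lambda$. Hence $\mathbb P(K_{H_i}=0)\le\lambda$, and the right side of (16) is at most $\kappa\lambda$. ∎
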